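# The Optimal Dependence on the Revealing Constant in Average-Reward POMDPs with Known Observation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward POMDPs with a known $\alpha$-weakly revealing observation model and an unknown transition model whose entries are at least $\epsilon$. Russo, Metelli and Restelli (2025a) obtained regret of order $\alpha^{-2}\sqrt T$ in this setting. We determine how far this can be improved. Up to factors polynomial in the size of the model, $1/\epsilon$ and $\log T$, the minimax regret is
$$\sqrt T+\min\{T,\;T^{1/3}\alpha^{-4/3},\;\alpha^{-8/3}\}$$
for every $T$ and every $\alpha$. The lower bound comes from a lock in which every action is revealing, but every informative observation makes it costly to finish the current attempt. The matching algorithm is optimistic and occasionally feeds a false observation to its own controller.

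## 1 INTRODUCTION

In a Partially Observable MDP (POMDP), an agent has to learn dynamics that it sees only through a noisy sensor. The usual measure of the quality of the sensor is the smallest singular value $\alpha$ of the observation matrices. Regret guarantees deteriorate as $\alpha$ decreases, and it is natural to ask how much of this loss is unavoidable.

We consider the model of Russo et al. (2025a). The sensor is known, all transition probabilities are bounded below, and the agent follows a single trajectory. Their algorithm estimates each transition matrix to accuracy $\alpha^{-2}N^{-1/2}$ from $N$ plays of the corresponding action, and its regret bound inherits the factor $\alpha^{-2}$. For general episodic revealing POMDPs, the optimal rate is $\sqrt T/\alpha$ (Chen et al., 2023).

Neither expression is the optimal rate in this model. The optimal rate has four regimes.

| Horizon | Minimax regret |
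|---|---|
| $T\le\alpha^{-2}$ | $T$ |
| $\alpha^{-2}\le T\le\alpha^{-4}$ | $T^{1/3}\alpha^{-4/3}$ |
| $\alpha^{-4}\le T\le\alpha^{-16/3}$ | $\alpha^{-8/3}$ |
| $T\ge\alpha^{-16/3}$ | $\sqrt T$ |

**Contribution**

- We construct the *guarded lock*, a family of POMDPs with three actions, $O(\log T)$ states and $1/\epsilon=O(\log^3T)$.
- We prove that no learner beats the rates in the table by more than a factor $O(\log^5T)$ (Theorem 5.2).
- We introduce the *Probing OMLE* algorithm and prove that it attains these rates on every instance of the model (Theorem 6.1).

## 2 RELATED WORKS

**Learning in POMDPs** In the **average-reward** setting, Xiong et al. (2022) obtain $\widetilde O(T^{2/3})$ regret. Russo et al. (2025a) reach $\widetilde O(\sqrt T)$ with a known observation model, and Russo et al. (2025b) do so with an unknown one. These algorithms control the regret through the error in the estimated parameters. Zhang et al. (2026) bound parameter errors by likelihood gaps, and Abraham et al. (2023) give minimax estimation rates for two-state hidden Markov models.

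**Lower bounds** The known lower bounds involving $\alpha$ are **episodic** and build on the combination lock of Krishnamurthy et al. (2016). Liu et al. (2022) show that order $1/\alpha$ episodes can be necessary.

The closest work is Chen et al. (2023). They prove matching $\sqrt T/\alpha$ bounds, using hard instances with unknown emissions and zero transition probabilities. By Theorem 6.1, their lower bound does not carry over to our model. They also prove a $T^{2/3}$ lower bound for *multi-step* revealing POMDPs by making the revealing actions costly. We borrow the idea of charging for information. In our model every action must be revealing, so we attach the charge to what the agent does *after* an informative observation.

**Techniques** Our algorithm builds on optimistic maximum likelihood (OMLE; Liu et al., 2022) and on the doubling rule of Jaksch et al. (2010), applied action-wise as in Russo et al. (2025a). We count episodes by an elimination argument in the style of Jiang et al. (2017). Expansions whose remainder is a product of estimation errors are familiar from higher-order semiparametric estimation (Robins et al., 2008). Appendix A compares the rates.

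## 3 PRELIMINARIES

**Partially Observable MDP** There are $S$ states, $A$ actions and $O$ observations. At time $t=0,1,\dots$ the agent chooses $a_t$, observes $o_t\sim\mathbb O_{a_t}(\cdot|s_t)$ and earns $r(o_t)\in[0,1]$. The hidden state then moves to $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$. We regard $\mathbb O_a$ and $\mathbb T_a$ as column-stochastic matrices.

**From POMDP to Belief MDP** Given a belief $b$, an action $a$ and an observation $o$, the posterior is $b^+(s)\propto\mathbb O_a(o|s)b(s)$. Under a transition model $M=(M_a)_a$, the next belief is $U_M(b,a,o)=M_ab^+$. The optimal average reward of $M$ is $\rho_M$, and $\rho^*=\rho_{\mathbb T}$.

**Notation** The standard basis vectors are $\mathbf e_s$, and $\|\cdot\|_{\max}$ is the largest absolute entry. The Hellinger distance is given by $\mathsf H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. It satisfies $\|p-p'\|_1\le2\mathsf H(p,p')$.

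## 4 PROBLEM FORMULATION

We use the two assumptions of Russo et al. (2025a).

**Assumption 1 (Positive transitions).** Every entry of every $\mathbb T_a$ is at least $\epsilon>0$.

**Assumption 2 (Weakly revealing sensor).** $\|\mathbb O_ax\|_2\ge\alpha\|x\|_2$ for all $a$ and all $x\in\mathbb R^S$, where $\alpha>0$.

These imply $S\le1/\epsilon$ and $\alpha\le1$. A transition model is *admissible* if it satisfies Assumption 1. Its belief updates lie in the set $\mathcal B_\epsilon$ of beliefs whose entries are all at least $\epsilon$.

By Lemma F.2, each admissible $M$ has a bias function $v_M:\mathcal B_\epsilon\to[0,1/\epsilon]$ with
$$\rho_M+v_M(b)=\max_a\sum_o(\mathbb O_ab)(o)\big[r(o)+v_M(U_M(b,a,o))\big].\tag{1}$$
We let $\pi_M(b)$ be a maximizing action.

**Learning Objective** The learner knows $\mathbb O,r,\epsilon,\alpha$ and $T$, but not $\mathbb T$. It may use the whole history and may randomize. Its regret is $\mathcal R_T=T\rho^*-\sum_{t<T}r(o_t)$. Throughout,
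$$\Psi=\min\{T,\;T^{1/3}\alpha^{-4/3},\;\alpha^{-8/3}\},\qquad\Phi=\sqrt T+\Psi .$$

## 5 THE GUARDED LOCK

Fix an integer $L\ge4$ and put $q=1/(10L)$. The construction has parameters $\eta\in(0,1/7]$ and $u,v\in[0,1/2]$.

**States and actions** A state is a triple
$$(i,g,\sigma)\in\{0,\dots,L\}\times\{0,1\}\times\{-1,0,1\}.$$
We call $i$ the *clock*, $g$ the *penalty bit* and $\sigma$ the *sign*. The value $\sigma=0$ is an *alarm*. The initial state is $(L,1,0)$. The actions are $0$, $1$ and $\bot$ (abort).

**Observation model** An observation is $(i,g,y,r)$. It displays the clock and the penalty bit, together with a variable $y\in\{-1,0,1\}$ and the reward $r\in\{0,1\}$. Given the state and the action, $y$ and $r$ are independent, with the following laws.

- If $\sigma=0$, then $y$ is uniform on $\{-1,1\}$.
- If $\sigma\ne0$, then $y=0$ has probability $1-q$, and each $y=\pm1$ has probability $q(1+\eta y\sigma)/2$.
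- The reward satisfies
$$P(r=1)=\tfrac12+\tfrac18\mathbf 1\{a\ne\bot\}\big(\tfrac14-g+\sigma\mathbf 1\{i=L\}\big)\in[\tfrac14,\tfrac34].\tag{2}$$

We call $y\neq0$ a *signal*.

**Transition models** There is a null model $\varnothing$, and one model for each code $c=(c_0,\dots,c_{L-1})\in\{0,1\}^L$. The next state $(i',g',\sigma')$ is generated with independent randomness in three steps.

1. With probability $1-q$ the clock advances modulo $L+1$. Otherwise $i'$ is uniform.
2. The bit $g'$ equals $1$ with probability $3/4$ if $\sigma=0$, and with probability $1/4$ otherwise.
3. With probability $q$, $\sigma'=0$. Otherwise $\sigma'\in\{-1,1\}$ has mean $m$.

In the null model, $m=0$. In model $c$,
$$m=\begin{cases}u&\text{if }i'=0,\\(1-q)\sigma&\text{if }i'=i+1<L\text{ and }a=c_i,\\v\sigma&\text{if }i'=i+1=L\text{ and }a=c_i,\\0&\text{otherwise.}\end{cases}$$
A transition of the second or third kind is a *link*.

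Thus a bias $u$ enters at clock $0$ and survives only while the agent types the code. At clock $L$ it yields an extra reward of order $uv$.

### 5.1 The Cost of Information and the Lower Bound

Trying all codes is too slow. A learner could instead find the code backwards, by correlating a signal with the reward at clock $L$. However, a signal is also evidence of an alarm, so any action other than $\bot$ after a signal has a constant expected cost.

For a horizon $n$, define
$$X=\sum_{t=1}^{n-1}X_t,\qquad X_t=\mathbf 1\{y_{t-1}\ne0,\ a_t\ne\bot\},$$
$$Z^c=\sum_{t=L}^{n-1}Z^c_t,\qquad Z_t^c=\mathbf 1\{(i_{t-L},\dots,i_t)=(0,\dots,L),\ (a_{t-L},\dots,a_{t-1})=c\}.$$
So $X$ counts costly continuations and $Z^c$ counts complete attempts at $c$. Let $P_\varnothing$ and $P_c$ be the laws of the first $n$ actions and observations.

**Lemma 5.1.** *The following hold for every learner and every code $c$.*

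1. *All the models satisfy Assumptions 1 and 2 with $\epsilon=q^3/2$ and $\alpha=q\eta/2$.*
2. *$\rho_\varnothing\ge\frac12$ and $\rho_c\ge\frac12+\frac{uv}{16(L+1)}$.*
3. *$\mathbb E_\varnothing\sum_{t<n}(r_t-\frac12)\le-\frac1{112}\mathbb E_\varnothing X$ and $\mathbb E_c\sum_{t<n}(r_t-\frac12)\le\frac{uv}8\mathbb E_cZ^c$.*
4. *$\mathrm{KL}(P_\varnothing\|P_c)\le n\eta^2(u+L\eta)^2+2u^2v^2\,\mathbb E_\varnothing Z^c+2L\eta^2v^2\,\mathbb E_\varnothing X$.*

The first term in part 4 is the information that comes for free. It stays bounded when $u\approx1/(\eta\sqrt n)$ and $n$ is at most about $\eta^{-4}$. The second term is negligible for some code. The learner must therefore either pay about $(\eta v)^{-2}$ for costly continuations or lose about $nuv$. Choosing $v=u^{1/3}$ balances the two and leads to our main result.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $T\ge2$, $\alpha\in(0,1]$ and $L=\max\{4,\lceil\log_2T\rceil\}$. Then there is a finite family of POMDPs that differ only in their transition models and satisfy Assumptions 1 and 2 with*
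$$A\le3,\qquad S\le6(L+1),\qquad O\le12(L+1),\qquad\epsilon=\frac1{2000L^3},$$
*such that every learner has, on some member of the family,*
$$\mathbb E\,\mathcal R_T\ge c_0\Big(\sqrt T+\frac1{L^5}\min\{T,\;T^{1/3}\alpha^{-4/3},\;\alpha^{-8/3}\}\Big).$$

The proofs are in Appendices B and C.

## 6 THE PROBING OMLE ALGORITHM

The lock suggests that a good learner should sometimes act as though it had seen a different observation. Our algorithm does this at random, at a rate that falls once the recently played actions are well estimated.

If $T\le\alpha^{-2}$, then $\Psi=T$ and any learner suffices. Otherwise, set
$$\theta=\big(\alpha^2\min\{T,\alpha^{-4}\}\big)^{-2/3}\le1,\qquad\ell=\lceil\epsilon^{-1}\log T\rceil+1,\qquad\Gamma=\frac{2A}\epsilon\log\frac{2T}\delta,$$
where $\delta\in(0,1)$ is the confidence level. This choice of $\theta$ gives
$$\theta\min\{T,\alpha^{-4}\}=\theta^{-1/2}\alpha^{-2}=\Psi.\tag{3}$$

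Let $\mathcal M$ be a finite set of admissible models that approximates every admissible model within $\epsilon^3/T$ in $\|\cdot\|_{\max}$. Taking one admissible model from each grid cell that contains one gives $\log|\mathcal M|\le S^2A\log(2T/\epsilon^3)$.

For $M\in\mathcal M$, let $b_0^M$ be uniform and $b^M_{t+1}=U_M(b_t^M,a_t,o_t)$. Define
$$\mathcal L_t(M)=\sum_{j<t}\log(\mathbb O_{a_j}b_j^M)(o_j),\qquad\mathcal C_t=\Big\{M\in\mathcal M:\mathcal L_t(M)\ge\max_{M'\in\mathcal M}\mathcal L_t(M')-\beta\Big\},$$
where $\beta=2\log(3|\mathcal M|/\delta)+4/\epsilon^2$. Finally, let $R=\Gamma^{c_\star}\Phi$ for a sufficiently large absolute constant $c_\star$.

**Algorithm 1 (Probing OMLE).** Episode $k$ starts at time $t_k$, when each action $a$ has been played $N_k(a)$ times. Choose $M_k\in\arg\max_{M\in\mathcal C_{t_k}}\rho_M$, and set
$$\psi_k(a)=\frac{\theta}{\max\{1,\alpha^4N_k(a)\}},\qquad\bar b_{t_k}=b_{t_k}^{M_k}.$$
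Then repeat the following steps for $t=t_k,t_k+1,\dots$

1. Play $a_t=\pi_{M_k}(\bar b_t)$ and observe $o_t$.
2. Set $p_t=\max\{\psi_k(a_t),(1-1/\ell)p_{t-1}\}$, reading $p_{t_k-1}$ as $0$. Draw $\xi_t\sim\mathrm{Bernoulli}(p_t)$.
3. If $\xi_t=0$, set $\bar o_t=o_t$. If $\xi_t=1$ (a *probe*), draw $\bar o_t$ independently from $\mu_t=\mathbb O_{a_t}\mathbf 1/S$.
4. Set $\bar b_{t+1}=U_{M_k}(\bar b_t,a_t,\bar o_t)$. Update the likelihoods with the real observation $o_t$.
5. End the episode if some action $a$ has been played $\max\{1,N_k(a)\}$ times in it, or if the *shortfall* $\sum_{j=t_k}^t(\rho_{M_k}-r(o_j))$ has reached $R$.

**Theorem 6.1.** *There is an absolute constant $c_1$ such that, under Assumptions 1 and 2 and for every $T\ge2$, Probing OMLE satisfies with probability at least $1-\delta$*
$$\mathcal R_T\le\Big(\frac{2A}\epsilon\log\frac{2T}\delta\Big)^{c_1}\Big(\sqrt T+\min\{T,\;T^{1/3}\alpha^{-4/3},\;\alpha^{-8/3}\}\Big).$$
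*The algorithm is started after one arbitrary step, so that the initial state law lies in $\mathcal B_\epsilon$.*

The proof, in Appendix D, expands the shortfall in powers of $M_k-\mathbb T$. The terms of degree at most two lie in a space of polynomial dimension, and they can be learned without inverting the sensor. The main remainder is a product of three errors:

- an error about the current state, which ordinary observations control;
- an entrywise error in a transition matrix, which starts to shrink after $\alpha^{-4}$ plays of the action;
- an error about the future consequences of a state, which the probes control.

## 7 CONCLUSIONS AND FUTURE WORKS

Theorems 5.2 and 6.1 identify, up to logarithms, the best joint dependence on $T$ and $\alpha$ among all regret bounds that are polynomial in $S,A,O$ and $1/\epsilon$. In particular, a bound of the form $\sqrt T+\alpha^{-p}$ is achievable exactly when $p\ge8/3$.

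We have not optimized the polynomial prefactor, and the lower bound does not address guarantees that are superpolynomial in the model size. The algorithm searches an exponentially large set of models and uses a planning oracle. The sharp dependence on the other parameters and the case of an unknown sensor are left for future work.

## APPENDIX ORGANIZATION

- Section A compares our rates with earlier ones.
- Sections B and C prove Lemma 5.1 and Theorem 5.2.
- Section D proves Theorem 6.1, using two lemmas from Section E.
- Section F contains auxiliary results.

Sections D–F do not use the notation of the lock.

## A COMPARISON WITH RELATED WORKS

The table shows only the dependence on $T$ and $\alpha$.

| Work | Setting | Known sensor | Positive transitions | Upper bound | Matching lower bound |
|---|---|---|---|---|---|
| Liu et al. (2022) | episodic | no | no | $\alpha^{-2}\sqrt T$ | no |
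| Chen et al. (2023) | episodic | no | no | $\alpha^{-1}\sqrt T$ | yes |
| Russo et al. (2025a) | average reward | yes | yes | $\alpha^{-2}\sqrt T$ | no |
| This paper | average reward | yes | yes | $\sqrt T+\Psi$ | yes |

## B PROOF OF LEMMA 5.1

### The Assumptions (Part 1)

Since $|m|\le1-q$, each value of $\sigma'$ has probability at least $q/4$. Every transition probability is therefore at least $\frac q{L+1}\cdot\frac14\cdot\frac q4\ge q^3/2$.

Summing out $r$ increases Euclidean norms by a factor of at most $\sqrt2$. The resulting observation matrix is block diagonal in $(i,g)$. Each block maps $x=(x_-,x_0,x_+)$ to $w=(w_-,w_0,w_+)$, where
$$w_0=(1-q)(x_++x_-),\qquad w_+-w_-=q\eta(x_+-x_-),\qquad w_++w_-=x_0+q(x_++x_-).$$
Hence $|x_++x_-|\le2\|w\|_2$, $|x_0|\le2\|w\|_2$ and $|x_+-x_-|\le\sqrt2\|w\|_2/(q\eta)$. It follows that
$$\|x\|_2^2\le\big(6+(q\eta)^{-2}\big)\|w\|_2^2\le2(q\eta)^{-2}\|w\|_2^2 .$$
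So Assumption 2 holds with $\alpha=q\eta/2$.

### The Conditional Mean of the Sign

For the analysis only, we add $|\sigma_t|$ to the record of each step. Let $\mathcal G_t$ consist of the records before time $t$, together with $(a_t,i_t,g_t,|\sigma_t|)$.

Given $(\mathcal G_t,y_t,r_t)$, the tuple $(a_{t+1},i_{t+1},g_{t+1},|\sigma_{t+1}|)$ is independent of $\sigma_t$ and has the same law in all models.

In the null model, $\mathbb E_\varnothing[\sigma_t|\mathcal G_t]=0$. Let $m_t=\mathbb E_c[\sigma_t|\mathcal G_t]$, viewed as a function of the record. If $i_t<L$, the reward carries no information about the sign. By Bayes' rule, the mean after the observation is then
$$m_t^+=\frac{m_t+\eta y_t}{1+\eta y_tm_t}\ \text{ if }\sigma_t\ne0,\qquad m_t^+=0\ \text{ otherwise.}$$
If $\sigma_{t+1}=0$, then $m_{t+1}=0$. Otherwise $m_{t+1}$ equals $u$, $(1-q)m_t^+$, $vm_t^+$ or $0$, according to the four cases that define $m$.

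The addition formula for $\tanh$ gives
$$\frac{|x+x'|}{1+xx'}\le|x|+|x'|\qquad\text{for }x,x'\in(-1,1).\tag{4}$$
In particular, $|m_t^+|\le|m_t|+\eta|y_t|$.

Suppose time $t$ is immediately preceded by exactly $k$ consecutive links. Then $k\le L$ and $|m_{t-k}|\le u\mathbf 1\{i_{t-k}=0\}$, so
$$|m_t|\le u+L\eta.\tag{5}$$

Call $t$ a *collection* if $i_t=L$ and $a_t\ne\bot$. At a collection, none of $a_{t-k},\dots,a_t$ is $\bot$. Hence $|y_{j-1}|=X_j$ for every $j\in I_t:=\{t-k+1,\dots,t\}$. Also, $i_{t-k}=0$ exactly when $Z_t^c=1$, where $Z_t^c=0$ for $t<L$. Therefore
$$|m_t|\le v\Big(uZ_t^c+\eta\sum_{j\in I_t}X_j\Big)\qquad\text{at every collection.}\tag{6}$$
The interval $I_t$ contains no time before $t$ at which the clock is $L$. So the sets $I_t$ of different collections are disjoint.

### Rewards (Parts 2 and 3)

By (2), for $t\ge1$,
$$\mathbb E_c[r_t-\tfrac12]=-\tfrac1{16}P_c(a_t\ne\bot,\ \sigma_{t-1}=0)+\tfrac18\mathbb E_c[m_t\mathbf 1\{t\text{ is a collection}\}].\tag{7}$$
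The same identity holds in the null model without the last term. At $t=0$ the expected reward is at most $1/2$.

At each time $j\ge1$, an alarm has probability $q$ given the learner's past and $(a_j,i_j,g_j)$. A particular pair $(y,r)$ with $y\ne0$ occurs together with an alarm with probability at least $q/8$. It occurs without an alarm with probability at most $3q/4$.

So the learner's posterior probability of an alarm after a signal is at least $1/7$. At time $0$ it equals $1$. The first term of (7) is therefore at most $-\mathbb E X_t/112$ in every model. This proves part 3 for the null model.

For model $c$, (6) and $v\eta\le1/14$ give
$$\mathbb E_c\sum_{t<n}(r_t-\tfrac12)\le\frac{uv}8\mathbb E_cZ^c-\Big(\frac1{112}-\frac{v\eta}8\Big)\mathbb E_cX\le\frac{uv}8\mathbb E_cZ^c .$$

For part 2, always playing $\bot$ earns $1/2$. In model $c$, consider the following policy. It plays $\bot$ at time $0$ and after each signal. Otherwise it sets $i=i_{t-1}+1\bmod(L+1)$, and plays $c_i$ if $i<L$ and $0$ if $i=L$.

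An alarm always produces a signal, so the first term of (7) vanishes. The links preceding a collection carry no signal, so $m_t\ge0$ at collections. Moreover, $t$ is a collection with $m_t=uv(1-q)^{L-1}$ whenever all of the following hold:

- $i_{t-L-1}=L$, and the clock then advances $L+1$ times;
- $y_{t-L-1}=\dots=y_{t-1}=0$;
- $\sigma_t\ne0$.

The pairs $(|\sigma_j|,|y_j|)_{j\ge1}$ are i.i.d. and independent of the clock, and the law of the clock tends to the uniform law. The average reward thus exceeds $1/2$ by at least
$$\frac{uv}{8(L+1)}(1-q)^{(L-1)+3(L+1)+1}\ge\frac{uv}{16(L+1)}.$$

### Information (Part 4)

By data processing, it suffices to bound the divergence of the enlarged records. In the chain rule, only the laws of $(y_t,r_t)$ given $\mathcal G_t$ with $\sigma_t\ne0$ contribute.

Let $P_\pm$ be these laws given $\sigma_t=\pm1$. Put $\bar P=(P_++P_-)/2$ and $h=(P_+-P_-)/(P_++P_-)$. The conditional law is $\bar P$ in the null model and $\bar P\cdot(1+m_th)$ in model $c$.

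Outside collections, $h=\eta y$. At a collection, $P_\pm(y,r)$ is proportional to $(1\pm\eta y)(1\pm\kappa_r)$ with $|\kappa_r|\le4/13$. Then (4) gives $|h|\le\eta+4/13\le1/2$.

We have $\mathbb E_{\bar P}h=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. So step $t$ contributes at most $\eta^2m_t^2$ outside collections and at most $m_t^2$ at collections.

By (5), the contributions of the first kind total at most $n\eta^2(u+L\eta)^2$. By (6), $|I_t|\le L$ and disjointness, those of the second kind total at most $2u^2v^2Z^c+2L\eta^2v^2X$. Taking $\mathbb E_\varnothing$ completes the proof. ∎

## C PROOF OF THEOREM 5.2

We give one family for each of the two terms and take the family with the larger bound.

### The Term $\sqrt T$

This is the usual two-armed bandit argument. Take two states $\{0,1\}$, two actions, $\mathbb O_a=I$, $r(o)=o$ and a uniform initial state. Put $\Delta=1/(8\sqrt T)$. The good action leads to state $1$ with probability $1/2+\Delta$, and the other with probability $1/2-\Delta$.

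The two choices of good action give trajectory laws with divergence at most $18\Delta^2T<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over the two models, each action is therefore wrong with probability at least $1/4$. The average regret is at least $\Delta+2\Delta(T-1)/4\ge\sqrt T/16$.

### The Lock at an Intermediate Horizon

Suppose that
$$n\le T,\qquad\eta^{-2}\le n\le\frac{\eta^{-4}}{100L^2}.\tag{8}$$
This forces $\eta\le1/(10L)$. Set $u=1/(10\eta\sqrt n)$ and $v=u^{1/3}$. Then $L\eta\le u\le1/10$ and $v\le1/2$.

If $\mathbb E_\varnothing X>2nuv/L$, Lemma 5.1 gives $\mathbb E_\varnothing\mathcal R_n\ge nuv/(56L)$.

Suppose instead that $\mathbb E_\varnothing X\le2nuv/L$. The time windows on which the clock reads $(0,\dots,L)$ are disjoint, so $\sum_cZ^c\le n/(L+1)$. Hence some code has
$$\mathbb E_\varnothing Z^c\le\frac{2^{-L}n}{L+1}\le1.$$
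For this code, part 4 of Lemma 5.1 and $v^3=u$ give
$$\mathrm{KL}(P_\varnothing\|P_c)\le4n\eta^2u^2+2u^2v^2+4n\eta^2u^2\le\tfrac1{25}+\tfrac1{200}+\tfrac1{25}<\tfrac18 .$$
By Pinsker's inequality, $\mathbb E_cZ^c\le\frac n{L+1}(2^{-L}+\frac14)$. Parts 2 and 3 now yield
$$\mathbb E_c\mathcal R_n\ge\frac{nuv}{8(L+1)}\Big(\frac12-\frac1{16}-\frac14\Big)\ge\frac{nuv}{80L}.$$

In both cases, some model satisfies
$$\mathbb E\,\mathcal R_n\ge\frac{nuv}{80L}=\frac{n^{1/3}}{80L\,(10\eta)^{4/3}}.\tag{9}$$

### Final Regret Result

Let $C_0$ be a large absolute constant. If $\Psi\le C_0L^8$, then $\Psi/L^5=O(\sqrt T)$ and the bandit family suffices.

Otherwise, put $\bar\alpha=\max\{\alpha,T^{-1/2}\}$. Then
$$\Psi=\min\{T,\bar\alpha^{-4}\}^{1/3}\,\bar\alpha^{-4/3}\le\bar\alpha^{-8/3},$$
so $\bar\alpha\le C_0^{-3/8}L^{-3}$. Choose
$$\eta=20L\bar\alpha,\qquad n=\min\Big\{T,\Big\lfloor\frac{\eta^{-4}}{100L^2}\Big\rfloor\Big\}.$$
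For large $C_0$ we have $\eta\le1/(20L)$. Together with $T\ge\bar\alpha^{-2}$, this gives (8).

The lock has revealing constant $q\eta/2=\bar\alpha\ge\alpha$ and $\epsilon=1/(2000L^3)$. Also, $n$ is at least an absolute constant times $\min\{T,\bar\alpha^{-4}\}/L^6$. So the right side of (9) is at least $c'\Psi/L^5$ for an absolute constant $c'>0$.

By Lemma F.2, the expected regret of the remaining $T-n$ steps is at least
$$-\frac1\epsilon=-2000L^3\ge-\frac{2000\,\Psi}{C_0L^5}.$$
Taking $C_0\ge4000/c'$ completes the proof. ∎

*Remark.* A learner that always aborts after a signal has $X=0$. For such a learner, the argument for (9) works with $v=1/2$ and gives regret at least $\sqrt n/(1600L\eta)$. At $n\approx\alpha^{-4}$ this is $\alpha^{-3}$ up to logarithms. Costly continuations are therefore necessary to attain the exponent $8/3$.

## D PROOF OF THEOREM 6.1

### Notation and Useful Quantities

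We write $f\lesssim f'$ if $f\le\Gamma^cf'$ for an absolute constant $c$ that does not depend on $c_\star$. In particular, $S,A,1/\epsilon,\ell,\beta\lesssim1$.

The preliminary step changes the regret by at most $2$, so we assume that the initial law lies in $\mathcal B_\epsilon$.

Let $z_t=(o_t,\xi_t,\bar o_t)$, let $\mathcal F_t$ be generated by $z_0,\dots,z_{t-1}$, and let $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$. Both $a_t$ and $p_t$ are $\mathcal F_t$-measurable. Let $b_t\in\mathcal B_\epsilon$ be the true belief, and $b_t^+$ its posterior after $o_t$.

For $M\in\mathcal M$, write $D=M-\mathbb T$ and
$$H_t(M)=\mathsf H(\mathbb O_{a_t}b_t,\mathbb O_{a_t}b_t^M),\qquad x_t(D)=\|D_{a_t}b_t^+\|_1 .$$
We call $x_t$ the *forward error*. Assumption 2 gives $\|b_t^M-b_t\|_1\le2\sqrt SH_t(M)/\alpha$. Since $D_{a_t}b_t^+=U_M(b_t,a_t,o_t)-b_{t+1}$, Lemma F.1 gives
$$x_t(D)\le\frac2\epsilon\|b_t^M-b_t\|_1+\|b^M_{t+1}-b_{t+1}\|_1\lesssim\frac{H_t(M)+H_{t+1}(M)}\alpha.\tag{10}$$

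Let $E_k=\{t_k,\dots,t_{k+1}-1\}$. The *frozen process* of episode $k$ agrees with the real process through that episode and then continues steps 1–4 forever, with $M_k$ and $\psi_k$ unchanged. We enlarge the probability space to carry these continuations. Whenever we analyze episode $k$, variables and conditional expectations refer to its frozen process.

In that process, define
$$W_t(o)=r(o)+v_{M_k}(U_{M_k}(\bar b_t,a_t,o))\in[0,2/\epsilon],\qquad F_t(M)=\langle W_t,\mathbb O_{a_t}(b_t^M-b_t)\rangle .$$
The recursion for $p_t$ implies
$$p_{j+1}\ge p_j/2,\qquad p_j\ge\psi_k(a_l)/4\quad\text{for }t_k\le l\le j\le l+\ell.\tag{11}$$

### The Confidence Sets

Let $\mathcal L_t^*$ be the true log-likelihood. For distributions $p,p'$ we have $\sum\sqrt{pp'}\le e^{-\mathsf H^2(p,p')/2}$. Hence
$$\exp\tfrac12\Big(\mathcal L_t(M)-\mathcal L_t^*+\sum_{j<t}H_j(M)^2\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\delta/3$, for all $t$ and all $M\in\mathcal M$,
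$$\sum_{j<t}H_j(M)^2\le\mathcal L_t^*-\mathcal L_t(M)+2\log(3|\mathcal M|/\delta).$$

Let $M^\circ\in\mathcal M$ be within $\epsilon^3/T$ of $\mathbb T$. Lemma F.1 gives $\|b_t^{M^\circ}-b_t\|_1\le2(1-\epsilon)^t+2\epsilon/T$. Therefore, for $t\le T$,
$$|\mathcal L_t^*-\mathcal L_t(M^\circ)|\le\sum_{j<t}\|b_j^{M^\circ}-b_j\|_\infty/\epsilon\le4/\epsilon^2 .$$
The last two displays show that
$$M^\circ\in\mathcal C_t,\qquad\text{and}\qquad\sum_{j<t}H_j(M)^2\le2\beta\ \text{ for all }M\in\mathcal C_t.\tag{12}$$

**Optimism.** Run $\pi_{\mathbb T}$, with the filter of $\mathbb T$, in the environment $M^\circ$. By Lemma F.1, the observation law used in (1) is asymptotically within $2\epsilon/T$ of the actual one in $\ell_1$. The bracket in (1) lies in $[0,2/\epsilon]$. Telescoping (1) gives $\rho_{M^\circ}\ge\rho^*-4/T$, and so
$$\rho_{M_k}\ge\rho^*-4/T\qquad\text{for every }k.\tag{13}$$

**Entrywise accuracy.** Assumption 2 implies $\|\mathbb O_aw\|_1\ge\alpha\|w\|_\infty$. Thus
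$$\mathbb E_jx_j(D)=\sum_{s'}\big\|\mathbb O_{a_j}\operatorname{diag}(b_j)D_{a_j}^\top\mathbf e_{s'}\big\|_1\ge\alpha\epsilon\|D_{a_j}\|_{\max}.$$
Apply Lemma F.3 to $x_j(D)^2\le4$ in the real process, with a union bound over $\mathcal M$ and failure probability $\delta/3$. For $M\in\mathcal C_t$, Jensen's inequality, (10) and (12) give
$$\sum_{j<t}\|D_{a_j}\|_{\max}^2\lesssim\alpha^{-2}\Big(1+\sum_{j<t-1}x_j(D)^2\Big)\lesssim\alpha^{-4}.$$
Also $\|D_a\|_{\max}\le1$. Consequently, whenever $m\ge k$, the difference $D=M_m-\mathbb T$ satisfies
$$\theta\|D_a\|_{\max}^2\lesssim\psi_k(a)\qquad\text{for all }a.\tag{14}$$

### Analysis of One Episode

Section E constructs $\mathcal F_t$-measurable seminorms $\mathsf N_t$, and $\mathcal F_t$-measurable polynomials $q_t$ of degree at most two without constant term. Neither depends on the candidate $M$. By Lemmas E.1 and E.2, every $M\in\mathcal M$ satisfies $|q_t(D)|\lesssim1$, $\mathsf N_t(D)\lesssim1$ and
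$$\mathsf N_t(D)^2\lesssim\alpha^{-2}\sum_{i=0}^{2\ell}\mathbb E_tH_{t+i}(M)^2.\tag{15}$$
If (14) holds, then also
$$|\mathbb E_tF_{t+\ell}(M)-q_t(D)|\lesssim\theta^{-1/2}\mathsf N_t(D)^2+1/T.\tag{16}$$

Conditionally on $\mathcal F_{t_k}$, apply Lemma F.3 in the frozen process to each of the sequences
$$\xi_t,\qquad W_t(o_t),\qquad F_{t+\ell}(M),\qquad H_{t+i}(M)^2\quad(1\le i\le2\ell).$$
Take a union bound over these sequences, over $M\in\mathcal M$ and over the at most $T$ episodes, with total failure probability $\delta/3$. The lemma holds for all lengths at once, so it applies to the random sets $E_k$. From now on we work on the intersection of the three good events.

Define the polynomial $Q_k=\sum_{t\in E_k}q_t$ and the seminorm $G_k=(\sum_{t\in E_k}\mathsf N_t^2)^{1/2}$. Shifting $E_k$ by at most $2\ell$ changes a sum of the bounded terms $F_t$ or $H_t^2$ by $\lesssim1$.

Write $D_m=M_m-\mathbb T$. For $m\ge k$, (14), (16) and (3) give
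$$\Big|\sum_{t\in E_k}F_t(M_m)-Q_k(D_m)\Big|\lesssim\sqrt T+\Psi\,\alpha^2G_k(D_m)^2.\tag{17}$$

**Later models fit episode $k$.** If $m>k$, then (12) gives $\sum_{t\in E_k}H_t(M_m)^2\le2\beta$. By (15) and Lemma F.3, $\alpha G_k(D_m)\lesssim1$. Since $|F_t|\le4H_t/\epsilon$, Cauchy–Schwarz gives $\sum_{t\in E_k}|F_t(M_m)|\lesssim\sqrt T$. With (17), we obtain
$$\alpha G_k(D_m)\lesssim1,\qquad|Q_k(D_m)|\lesssim\Phi\qquad\text{for }m>k.\tag{18}$$

**The shortfall of episode $k$.** Equation (1) reads $\rho_{M_k}+v_{M_k}(\bar b_t)=\langle W_t,\mathbb O_{a_t}\bar b_t\rangle$. Hence
$$\begin{aligned}\rho_{M_k}-r(o_t)\le{}&F_t(M_k)+\big[\mathbb E_tW_t(o_t)-W_t(o_t)\big]+\big[v_{M_k}(\bar b_{t+1})-v_{M_k}(\bar b_t)\big]\\&+\xi_t/\epsilon+(2/\epsilon)\|\bar b_t-b_t^{M_k}\|_1 .\end{aligned}$$
The two beliefs in the last term agree until the first probe. Afterwards, Lemma F.1 bounds their distance by $2(1-\epsilon)^{t-1-j}$, where $j$ is the last probe before $t$. So the second line sums over $E_k$ to $\lesssim\sum_{t\in E_k}\xi_t$.

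By the doubling rule, the sum of $\psi_k(a)$ over the plays of one action $a$ in $E_k$ is at most $\theta\min\{T,\alpha^{-4}\}=\Psi$. Therefore
$$\sum_{t\in E_k}\xi_t\lesssim\sqrt T+\sum_{t\in E_k}p_t\le\sqrt T+\ell\sum_{t\in E_k}\psi_k(a_t)\lesssim\Phi .$$
The first bracket sums to $\lesssim\sqrt T$, and the second telescopes. Using (17) with $m=k$,
$$\sum_{t\in E_k}(\rho_{M_k}-r(o_t))\lesssim\Phi+|Q_k(D_k)|+\Psi\,\alpha^2G_k(D_k)^2.\tag{19}$$

### Final Regret Result

Let $d=S^2A+(S^2A)^2$ and $\mathbf u_m=(D_m,D_m\otimes D_m)\in\mathbb R^d$. Choose a linear form $\Lambda_k$ with $\Lambda_k(D,D\otimes D)=Q_k(D)$, and define the seminorm
$$\|(D,D')\|_k=\max\{|\Lambda_k(D,D')|/\Phi,\ \alpha G_k(D)\}.$$
By (18), (19) and the boundedness of $q_t$ and $\mathsf N_t$, there is a deterministic $C\lesssim1$ such that:

- $\|\mathbf u_m\|_k\le C$ for $m>k$;
- $\|\mathbf u_m\|_k\le CT$ for all $m$ and $k$;
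- the shortfall of episode $k$ is at most $C\Phi(1+\|\mathbf u_k\|_k^2)$.

Put $K=\lfloor d\log_2(1+T^3)\rfloor+1$. Since $C$ does not depend on $c_\star$, we can choose $c_\star$ so that $R\ge C\Phi(1+C^2(d+K))$.

Suppose that $K$ episodes reach shortfall $R$. Then $K\le T$, and each of them has $\|\mathbf u_k\|_k^2\ge C^2(d+K)$. Lemma F.4, applied to these episodes and the seminorms $\|\cdot\|_k/C$, gives $K\le d\log_2(1+T^3)$. This is a contradiction.

At most $A(1+\log_2T)$ episodes end by doubling, and one more may end at time $T$. Every episode has shortfall at most $R+1$. By (13),
$$\mathcal R_T\le4+\big(K+A(1+\log_2T)\big)(R+1)\lesssim\Phi .\qquad∎$$

## E FORWARD AND BACKWARD ERRORS

Fix an episode and work in its frozen process.

Let $\mathbb F_j$ be the matrix whose column $s$ is the law of $(z_j,\dots,z_{j+\ell-1})$ given $\mathcal F_j$ and $s_j=s$. Let $\mathbb F_j^M$ be the same matrix when the environment uses $M$ and the controller is unchanged.

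Given $\mathcal F_j$, both $\mathbb F_{j+1}$ and $\mathbb F^M_{j+1}$ depend on $z_j$ only through $\bar o_j$. This is the property that makes probes useful.

Define the *backward error* $y_j$ and the combined errors by
$$y_j(D)=\max_s\|\mathbb F_{j+1}D_{a_j}\mathbf e_s\|_1,\qquad\omega_j^2=x_j^2+p_jy_j^2,\qquad\mathsf N_t^2=\sum_{j=t}^{t+\ell-1}\mathbb E_t\,\omega_j^2 .$$
Each of $x_j,y_j,\omega_j,\mathsf N_t$ is a seminorm in $D$. For $D=M-\mathbb T$ we have $\omega_j^2\le8$.

**Lemma E.1 (Each error costs one factor of $\alpha$).** *For every $M\in\mathcal M$ and $j\ge t_k$,*
$$\mathbb E_j\,\omega_j(D)^2\lesssim\alpha^{-2}\sum_{l=j}^{j+\ell+1}\mathbb E_jH_l(M)^2 .$$
*In particular, (15) holds.*

*Proof.* The forward part follows from (10). For the backward part, put
$$\gamma_j=\max_s\big\|\mathbb F^M_{j+1}M_{a_j}\mathbf e_s-\mathbb F_{j+1}\mathbb T_{a_j}\mathbf e_s\big\|_1 .$$
Given $\mathcal F_j$, this is a function of $\bar o_j$.

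Let $\mathrm{KL}_j$ be the divergence from the true conditional law of $(z_j,\dots,z_{j+\ell})$ to its law under $M$ with $s_j\sim b_j^M$. The one-step likelihood ratios are at most $1/\epsilon$, so $\mathrm{KL}\le\chi^2\le4\mathsf H^2/\epsilon$ at each step. The chain rule gives
$$\mathrm{KL}_j\le\frac4\epsilon\sum_{l=j}^{j+\ell}\mathbb E_jH_l(M)^2 .$$

The event $\{\xi_j=1,\bar o_j=\bar o\}$ has probability $p_j\mu_j(\bar o)$ under both laws. On this event, consider the two conditional laws of $(o_j,\tau)$, where $\tau=(z_{j+1},\dots,z_{j+\ell})$. Their $\ell_1$ distance is $\sum_\tau\|\mathbb O_{a_j}w_\tau\|_1$, with
$$w_\tau(s)=b_j(s)\,(\mathbb F_{j+1}\mathbb T_{a_j}\mathbf e_s)(\tau)-b_j^M(s)\,(\mathbb F^M_{j+1}M_{a_j}\mathbf e_s)(\tau).$$
By Assumption 2, inequality (23) below and $b_j(s)\ge\epsilon$, this distance is at least
$$\alpha\max_s\sum_\tau|w_\tau(s)|\ge\frac{\alpha\epsilon}2\gamma_j(\bar o).$$

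The chain rule and Pinsker's inequality now give
$$\mathrm{KL}_j\ge\frac{\alpha^2\epsilon^2}8\,p_j\sum_{\bar o}\mu_j(\bar o)\gamma_j(\bar o)^2 .$$
The law of $\bar o_j$ given $\mathcal F_j$ is $(1-p_j)\mathbb O_{a_j}b_j+p_j\mu_j$, which is at most $S\mu_j$. Hence
$$p_j\,\mathbb E_j\gamma_j^2\lesssim\alpha^{-2}\sum_{l=j}^{j+\ell}\mathbb E_jH_l(M)^2.\tag{20}$$

It remains to compare $y_j$ with $\gamma_j$. We have
$$\mathbb F_{j+1}D_{a_j}=\big(\mathbb F^M_{j+1}M_{a_j}-\mathbb F_{j+1}\mathbb T_{a_j}\big)-\big(\mathbb F^M_{j+1}-\mathbb F_{j+1}\big)M_{a_j}.$$
Given $s_{j+1}=s$, the variable $z_{j+1}$ has the same law in both models. Given also $z_{j+1}$, the laws of the subsequent variables differ by at most $\gamma_{j+1}$. So
$$\|(\mathbb F^M_{j+1}-\mathbb F_{j+1})\mathbf e_s\|_1\le\mathbb E[\gamma_{j+1}\mid\mathcal F_{j+1},s_{j+1}=s]\le\epsilon^{-1}\mathbb E_{j+1}\gamma_{j+1}.$$
Thus $y_j\le\gamma_j+\epsilon^{-1}\mathbb E_{j+1}\gamma_{j+1}$. By (11) and Jensen's inequality,
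$$p_jy_j^2\le2p_j\gamma_j^2+4\epsilon^{-2}p_{j+1}\mathbb E_{j+1}\gamma_{j+1}^2 .$$
Applying (20) at $j$ and at $j+1$ completes the proof. ∎

**Lemma E.2 (Expansion with a product remainder).** *For each $t\ge t_k$ there is an $\mathcal F_t$-measurable polynomial $q_t$ of degree at most two, without constant term, such that $|q_t(D)|\lesssim1$ for all $M\in\mathcal M$, and (16) holds whenever (14) does.*

*Proof.* Condition on $\mathcal F_t$ and relabel the times $t,\dots,t+\ell$ as $0,\dots,\ell$. Write $\mathsf N=\mathsf N_t(D)$.

*Step 1: hybrid laws.* Let $P^i$ be the law of $(z_0,\dots,z_\ell,s_\ell)$ when $s_0\sim b_0$, the transitions at times before $i$ use $\mathbb T$, and the remaining ones use $M$. The true law is $P=P^\ell$.

Under hybrids $i$ and $i+1$, the history $z_{0:i}$ has its true law. The conditional laws of $s_{i+1}$ are $M_{a_i}b_i^+$ and $\mathbb T_{a_i}b_i^+$, both in $\mathcal B_\epsilon$. The same kernel is applied afterwards. Data processing gives $\mathsf H^2(P^i,P^{i+1})\le\mathbb E x_i^2/(4\epsilon)$. By the triangle inequality,
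$$\mathsf H^2(P^i,P)\lesssim\mathsf N^2\qquad\text{for all }i.\tag{21}$$
Pointwise, $P^i\le2P+2(\sqrt{P^i}-\sqrt P)^2$. Since $\omega_j^2\le8$, it follows that
$$\mathbb E^i\omega_j^2\lesssim\mathsf N^2\qquad\text{for all }i\text{ and all }j<\ell.\tag{22}$$

*Step 2: reduction to a fixed observable.* Define
$$\zeta=W_\ell(o_\ell)-\langle W_\ell,\mathbb O_{a_\ell}b_\ell\rangle .$$
This function of $z_{0:\ell}$ does not depend on the candidate $M$. It satisfies $|\zeta|\le2/\epsilon$ and $\mathbb E\zeta=0$.

Let $\hat b_\ell$ be the filter of $M$ started from $b_0$, and put $\hat F=\langle W_\ell,\mathbb O_{a_\ell}(\hat b_\ell-b_\ell)\rangle$. Then $\mathbb E^0\zeta=\mathbb E^0\hat F$. Since $(1-\epsilon)^\ell\le1/T$, Lemma F.1 gives $|\hat F-F_\ell(M)|\le4/(\epsilon T)$.

For a history $h=z_{0:\ell-1}$, put $\lambda=\sqrt{P^0(h)}$ and $\lambda'=\sqrt{P(h)}$. Let $\phi=\sqrt{\hat b_\ell}$ and $\phi'=\sqrt{b_\ell}$, which are unit vectors. The quantity
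$$\|\lambda\phi-\lambda'\phi'\|_2^2=(\lambda-\lambda')^2+\lambda\lambda'\|\phi-\phi'\|_2^2$$
is at least $(\lambda-\lambda')^2$ and at least $\frac14(\lambda+\lambda')^2\|\phi-\phi'\|_2^2$. Hence
$$|P^0(h)-P(h)|\,\|\hat b_\ell-b_\ell\|_1\le2|\lambda-\lambda'|(\lambda+\lambda')\|\phi-\phi'\|_2\le4\|\lambda\phi-\lambda'\phi'\|_2^2 .$$
Summed over $h$, the right side is at most $4\mathsf H^2(P^0,P)$. So (21) gives $|\mathbb E^0\hat F-\mathbb E\hat F|\lesssim\mathsf N^2$, and
$$|\mathbb EF_\ell(M)-\mathbb E^0\zeta|\lesssim\mathsf N^2+1/T .$$

*Step 3: expansion.* Let $B_j$ be the diagonal matrix with entries $P(z_j\mid s_j=s,z_{0:j-1})$. It does not depend on the transition model of the environment. Then
$$\mathbb E^0\zeta=\sum_{z_{0:\ell}}\zeta\;\mathbf 1^\top B_\ell M_{a_{\ell-1}}B_{\ell-1}\cdots M_{a_0}B_0b_0 .$$
Substitute $M=\mathbb T+D$. For $I\subseteq\{0,\dots,\ell-1\}$, let $J_I$ be the term with $D$ at the times in $I$ and $\mathbb T$ elsewhere. We have $J_\emptyset=0$. Define
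$$q_t(D)=\sum_{1\le|I|\le2}J_I .$$
Each of these terms is a signed sum of at most four expectations of $\zeta$, so $|q_t(D)|\lesssim1$.

Group the sets with $|I|\ge3$ by their smallest element $i$, their second smallest element $l$ and their largest element $j$. The sum $J_{ilj}$ of such a group has $D$ at the times $i,l,j$. It has $M$ strictly between $l$ and $j$, and $\mathbb T$ elsewhere.

Summing first over $z_{j+1:\ell}$, we get
$$J_{ilj}=\sum_{z_{0:j}}V^\top D_{a_j}\,\varphi .$$
Here $V^\top=\zeta(z_{0:j},\cdot)^\top\mathbb F_{j+1}$, and $\varphi$ is the part of the matrix product from $B_j$ down to $b_0$. By the definition of the backward error, $\|V^\top D_{a_j}\|_\infty\le2y_j/\epsilon$.

The part of $\varphi$ to the right of $D_{a_i}$ equals $P(z_{0:i})\,b_i^+$. Assumption 1 gives the entrywise bounds
$$|D_{a_i}b_i^+|\le\frac{x_i}\epsilon\,\mathbb T_{a_i}b_i^+,\qquad|D_{a_l}|\le\frac{\|D_{a_l}\|_{\max}}\epsilon\,M_{a_l}.$$
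All other factors are nonnegative. Hence $\|\varphi\|_1\le\epsilon^{-2}x_i\|D_{a_l}\|_{\max}P^l(z_{0:j})$, and
$$|J_{ilj}|\le\frac2{\epsilon^3}\,\mathbb E^l\big[x_i\,\|D_{a_l}\|_{\max}\,y_j\big].$$

By (14) and (11), $\|D_{a_l}\|_{\max}\lesssim\sqrt{p_j/\theta}$. With (22), this gives
$$|J_{ilj}|\lesssim\theta^{-1/2}\,\mathbb E^l[\omega_i^2+\omega_j^2]\lesssim\theta^{-1/2}\mathsf N^2 .$$
There are at most $\ell^3$ groups. Together with Step 2 and $\theta\le1$, this proves (16). ∎

## F AUXILIARY RESULTS

The results of this section are standard, and we prove them in the forms used above. For nonzero nonnegative vectors, the triangle inequality gives
$$\Big\|\frac w{\|w\|_1}-\frac{w'}{\|w'\|_1}\Big\|_1\le\frac{2\|w-w'\|_1}{\|w\|_1}.\tag{23}$$

**Lemma F.1 (Filter forgetting; cf. Cappé et al., 2005).** *Update $b,b'\in\mathcal B_\epsilon$ along the same $n$ action–observation pairs. If both updates use the same admissible model, then*
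$$\|b_n-b'_n\|_1\le2(1-\epsilon)^n\min\{1,\|b-b'\|_\infty/\epsilon\}.$$
*If they use admissible models $M$ and $M'$, then $\|b_n-b'_n\|_1\le2(1-\epsilon)^n+2\|M-M'\|_{\max}/\epsilon^2$.*

*Proof.* Fix the actions. Let $\lambda_j(s)$ be the probability of the observations at times $j,\dots,n-1$ given $s_j=s$, with $\lambda_n=\mathbf 1$. Given all the observations, the states form a Markov chain with kernels
$$\frac{M_{a_j}(s'|s)\lambda_{j+1}(s')}{\sum_{s''}M_{a_j}(s''|s)\lambda_{j+1}(s'')}\ge\epsilon\frac{\lambda_{j+1}(s')}{\|\lambda_{j+1}\|_1}.$$
These kernels do not depend on the prior, and each contracts $\ell_1$ distances between distributions by $1-\epsilon$. The initial laws are proportional to $b\lambda_0$ and $b'\lambda_0$, so (23) gives the first claim.

For the second claim, change the prior first and then change the model one step at a time. Each change of model moves the next belief by at most $\|M-M'\|_{\max}$ in sup norm. Apply the first claim and sum the geometric series. ∎

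**Lemma F.2 (Bellman equation; cf. Platzman, 1980; Xiong et al., 2022).** *For admissible $M$, equation (1) has a solution with $0\le v_M\le1/\epsilon$. From any belief in $\mathcal B_\epsilon$, every policy has expected $n$-step reward at most $n\rho_M+1/\epsilon$.*

*Proof.* The optimal $\gamma$-discounted value $V$ is convex and nonnegative on the simplex. Let $\bar V$ be its maximum.

For $b\in\mathcal B_\epsilon$ and any belief $b'$, we have $b\ge\epsilon b'$ entrywise. Convexity gives $V(b)\le\epsilon V(b')+(1-\epsilon)\bar V$. Every updated belief lies in $\mathcal B_\epsilon$, so
$$\bar V\le1+\epsilon V(b')+(1-\epsilon)\bar V.$$
Hence $V-\min V$ takes values in $[0,1/\epsilon]$.

Uniformly bounded convex functions are uniformly Lipschitz on the compact interior set $\mathcal B_\epsilon$. By Arzelà–Ascoli, along some sequence $\gamma\to1$, the functions $V-\min V$ converge uniformly there and $(1-\gamma)\min V$ converges. The limits solve (1). Telescoping (1) gives the reward bound and identifies the constant with $\rho_M$. ∎

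**Lemma F.3 (Concentration with a lag).** *Let $i\ge1$, let $Y_t$ be $\mathcal F_{t+i}$-measurable with $|Y_t|\le B$, and put $\lambda=\log(2iT/\delta')$. There is an absolute constant $C$ such that, with probability at least $1-\delta'$, for all $n\le T$,*
$$\Big|\sum_{t<n}(Y_t-\mathbb E_tY_t)\Big|\le CiB\sqrt{T\lambda},$$
*and, if all $Y_t\ge0$, also $\sum_{t<n}\mathbb E_tY_t\le2\sum_{t<n}Y_t+CiB\lambda$.*

*Proof.* Split the times into residue classes modulo $i$. In each class, the centered variables are martingale differences, so Azuma's inequality and a union bound give the first claim. For the second, use $\mathbb E_te^{-Y_t/B}\le e^{-\mathbb E_tY_t/(2B)}$ and Ville's inequality in each class. ∎

The last lemma combines a barycentric spanner (Awerbuch and Kleinberg, 2008) with the elliptical potential argument (Abbasi-Yadkori et al., 2011).

**Lemma F.4 (Counting eliminations).** *Let $\mathbf u_1,\dots,\mathbf u_K\in\mathbb R^d$, and let $\|\cdot\|_k$, $k\le K$, be seminorms. Suppose that $\|\mathbf u_m\|_k\le1$ for $m>k$, that $\|\mathbf u_m\|_k\le B$ for all $m,k$, and that $\|\mathbf u_k\|_k^2\ge d+K$ for all $k$. Then $K\le d\log_2(1+KB^2)$.*

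*Proof.* We may assume that the vectors span $\mathbb R^d$. Use as a basis $d$ of them with the largest absolute determinant. By Cramer's rule, all coordinates of all the $\mathbf u_m$ then lie in $[-1,1]$.

By Hahn–Banach, there is a linear form $f_k$ with $|f_k|\le\|\cdot\|_k$ and $f_k(\mathbf u_k)=\|\mathbf u_k\|_k$. Its coordinates lie in $[-B,B]$.

Put $\Sigma_k=B^{-2}I+\sum_{m>k}\mathbf u_m\mathbf u_m^\top$. Then $f_k^\top\Sigma_kf_k\le d+K\le f_k(\mathbf u_k)^2$. Cauchy–Schwarz gives $\mathbf u_k^\top\Sigma_k^{-1}\mathbf u_k\ge1$, so $\det\Sigma_{k-1}\ge2\det\Sigma_k$. By Hadamard's inequality,
$$2^K\le\frac{\det\Sigma_0}{\det\Sigma_K}\le(1+KB^2)^d.\qquad∎$$
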